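\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Nearly Sharp False Discovery Rate Bounds for Conformalized Empirical Bayes Normal Mean Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study COIN, a procedure of Seo and Lim that tests $m$ normal means with unknown variances against synthetic nulls drawn from a variance prior fitted to $n$ training units. Its false discovery rate (FDR) is known to be at most $\alpha+O(n^{-1/4})$, up to logarithms, when $m$ is fixed and the variances lie in a compact interval. We determine the worst-case excess over $\alpha$ as a function of both sample sizes. Up to logarithmic factors, there is no excess when $m\lesssim\sqrt n$, and the excess has order $\min(1,m/n)$ otherwise. When a fixed fraction of the hypotheses is rejected, it has order $n^{-1/2}$, uniformly in $m$. The lower bounds hold for every estimator of the prior based on the training variances, and they show that the earlier bound cannot hold uniformly in $m$. Enlarging the offset in the threshold restores finite-sample control for all $m$, with or without external training data. Both finite-sample control and the $n^{-1/2}$ rate hold under a weak moment condition in place of compact support.
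\end{abstract}

\section{Introduction}

\subsection{Normal Mean Inference Problem}
In the normal mean inference problem, each of $m$ units reports a pair
\[
(X_i,S_i^2)\sim N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu ,
\]
and the hypotheses $\mu_i=0$ are to be tested with false discovery rate (FDR; \citealp{BH}) at most $\alpha$. Empirical Bayes methods rank the units by a score derived from a fitted prior for $(\mu_i,\sigma_i^2)$. Their error control usually depends on the quality of that fit.

The COIN algorithm of \citet{SL} is designed to tolerate any score. It estimates the distribution $G$ of the variances from $n$ training units and uses the estimate to draw a synthetic null for each $X_i$. The real and synthetic scores are then compared through the knockoff+ threshold of \citet{BC}. If $G$ were known, the FDR would be at most $\alpha$. This paper determines how much is lost by estimating $G$.

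\subsection{The Existing Guarantee and Its Limitations}
Write
\[
\varepsilon_n=\{(\log n)^5/n\}^{1/2}.
\]
Suppose that $\nu\ge2$ and that $G$ is supported in a known compact subinterval of $(0,\infty)$, over which it is estimated by the nonparametric maximum likelihood estimator (NPMLE). Theorem~1 of \citet{SL} then gives
\begin{equation}\label{old}
\FDR\le\alpha+O(\varepsilon_n^{1/2}),\qquad n\to\infty .
\end{equation}
The number of tests does not appear in \eqref{old}, but it enters the constant. The proof divides by a tolerance that must be exponentially small in the number of true nulls, so it is an argument for fixed $m$. When the training data are obtained by splitting, however, $m$ and $n$ are comparable. In addition, no lower bound accompanies \eqref{old}, and the support condition excludes the scaled inverse chi-squared prior.

\subsection{Our Contributions}
\begin{enumerate}[label=(\Roman*)]
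\item For the same algorithm under the same assumptions, we replace \eqref{old} by
\[
\FDR\le\alpha+Cm\varepsilon_n^2-\frac cm\qquad\text{for all $m\ge1$ and $n\ge3$.}
\]
The remainder is negative once $m\varepsilon_n$ is small. If a fixed fraction of the hypotheses is rejected, the remainder is $O(\varepsilon_n)$ uniformly in $m$, which is the square of that in \eqref{old}. The last two conclusions hold for all $\nu\ge1$ and without compact support (Theorem~\ref{thm1}).

\item We prove lower bounds that match up to logarithms, whichever estimator of $G$ is computed from the training variances (Theorem~\ref{thm2} and Table~\ref{tab}). We also give one fixed model, with a natural score, in which the NPMLE fails to satisfy \eqref{old} uniformly in $m$ (Proposition~\ref{prop}).

\item Both bounds cover an arbitrary offset $b$ in place of the ``$1+$'' in the threshold. They show that an offset of order $m/\sqrt n$ is necessary and, up to logarithms, sufficient for finite-sample control. The upper bound extends to feature splitting (Theorem~\ref{thm3}).
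\end{enumerate}

\begin{table}[htb]
\centering
\caption{Worst-case value of $\FDR-\alpha$ for the original COIN algorithm and large $n$. The worst case is over all scores and all models with variances in $[L,U]$, where $U\ge3L$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Number of tests & Worst-case excess\\
\midrule
$m\le c\sqrt{n/(\log n)^5}$ & negative\\
$C\sqrt n\le m\le n$ & between $c\,m/n$ and $C(\log n)^5\,m/n$\\
$m\ge n$ & at least $c$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
\citet{BCS} bound the FDR of the knockoff filter under approximate exchangeability, and we start from their leave-one-out argument. \citet{ZhangX} gives bounds based on total variation and on conditional sign odds, and \citet{FGLX} give asymptotic conditions. The finite-sample bounds in this literature allow dependence and are of first order in the asymmetry. For i.i.d.\ units we obtain a bound of second order. Let $h$ be the Hellinger distance between a null statistic and its sign-flipped version. A total variation comparison gives $\alpha+\sqrt m\,h$, whereas Lemma~\ref{filter} gives $\alpha+Cmh^2-c/m$. The gain comes from showing that the threshold is strictly conservative, by an amount that absorbs the first-order term.

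\citet{IS} establish a Hellinger rate for the NPMLE of $G$ and compare chi-squared mixtures with $\nu$ and $\nu+1$ degrees of freedom in $L_2$, for compactly supported priors. These results underlie \eqref{old}. We need a weighted comparison that stays accurate on rare events and holds for all priors. Its proof uses polynomial approximation, an idea used by \citet{CW} to relate regret and Hellinger distance for Gaussian mixtures.

Finite-sample control in the normal mean problem is already available from other procedures. In particular, \citet{IR} obtain it for moderated $t$-statistics by using group invariance, with scores learned from the orbits of the data. They do not sample from an estimated null, so their theorems do not bound the FDR of COIN. \citet{MR} study a related transition in the ratio of training to test size, for a training sample drawn directly from the null.

\paragraph{Outline.}
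Section~\ref{sec2} fixes the model. Section~\ref{sec3} describes the algorithm and states the upper and lower bounds. Section~\ref{sec4} treats feature splitting, and Section~\ref{sec5} lists what remains open. All proofs are in the Supplementary Material.

\section{Problem Settings}\label{sec2}
We use the model of \citet{SL}. The test dataset $\D_1=\{(X_{i,1},S_{i,1}^2)\}_{i\le m}$ and the training dataset $\D_2=\{(X_{i,2},S_{i,2}^2)\}_{i\le n}$ consist of independent draws from
\begin{equation}\label{model}
\sigma^2\sim G,\qquad
\mu\mid\sigma^2\sim(1-\pi)\delta_0+\pi f(\cdot\,;\sigma^2),\qquad
(X,S^2)\mid\mu,\sigma^2\sim N(\mu,\sigma^2)\otimes\frac{\sigma^2}{\nu}\chi^2_\nu .
\end{equation}
Here $\nu\ge1$, $G$ is a distribution on $(0,\infty)$, and neither $\pi\in[0,1]$ nor the density $f$ is restricted. Put $\theta_i=\I(\mu_{i,1}\ne0)$. A decision rule $\bd\in\{0,1\}^m$ makes $R=\sum_i\delta_i$ rejections and has
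\[
\FDP=\frac{\sum_i(1-\theta_i)\delta_i}{R\vee1},\qquad \FDR(\bd)=\E[\FDP].
\]
The expectation is over the parameters, both datasets and any auxiliary randomness.

Throughout, $\alpha\in(0,1)$, $n\ge3$, $a=\nu/2$ and $[m]=\{1,\dots,m\}$. We write $f_G$ for the marginal density of $S^2$, $P_G$ for the law of $(X,S^2)$ given $\mu=0$, and $h_G(x\mid s^2)$ for the conditional density of $X$ under $P_G$. We set $H(G,G')=\|\sqrt{f_G}-\sqrt{f_{G'}}\|_{L_2}$. For $q\ge2$, the conjugate exponent is $q'=q/(q-1)$. The positive constants $c$ and $C$ may change between occurrences. They never depend on $m$, $n$, $b$, $\pi$, $f$ or the score.

\section{Methodology and Main Results}\label{sec3}

\subsection{COIN Algorithm with an Offset}
Fix an integer $b\in[m]$.

\textit{Step 1: Fit.} From $\D_2$, compute a distribution $\hat G$ on $(0,\infty)$ and a measurable score function $\hat u(x,s^2)$. Small scores count against the null.

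\textit{Step 2: Calibrate.} Draw $\tilde X_i\sim h_{\hat G}(\cdot\mid S_{i,1}^2)$ independently for $i\in[m]$.

\textit{Step 3: Compare.} Let $u_i=\hat u(X_{i,1},S_{i,1}^2)$ and $\tilde u_i=\hat u(\tilde X_i,S_{i,1}^2)$. Put $s_i=u_i\wedge\tilde u_i$ and $\xi_i=\I(u_i<\tilde u_i)$. We call unit $i$ \emph{positive} if $\xi_i=1$ and \emph{negative} otherwise.

\textit{Step 4: Threshold.} With $R(t)=\sum_i\xi_i\I(s_i\le t)$ and $\tilde R(t)=\sum_i(1-\xi_i)\I(s_i\le t)$, set
\begin{equation}\label{rule}
\tau=\max\bigl\{t\in\{s_1,\dots,s_m\}:\ b+\tilde R(t)\le\alpha R(t)\bigr\},\qquad \delta_i=\xi_i\,\I(s_i\le\tau),
\end{equation}
where $\max\emptyset=-\infty$.

We denote this rule by $\bd_b$. Like \citet{SL}, we assume that there are no ties, meaning that $u_i\ne\tilde u_i$ almost surely. Then $\bd_1$ is exactly their algorithm.

\subsection{Finite-Sample FDR Bounds}

\begin{assumption}\label{as1}
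For some $\gamma>0$, we have $\int(\sigma^{2\gamma}+\sigma^{-2\gamma})\,dG\le M_\gamma<\infty$. Moreover, almost surely,
\[
\sum_{i\le n}\log f_{\hat G}(S_{i,2}^2)\ge\sum_{i\le n}\log f_G(S_{i,2}^2)-(\log n)^3 .
\]
\end{assumption}

\begin{assumption}\label{as2}
Both $G$ and $\hat G$ are supported on a fixed interval $[L,U]\subset(0,\infty)$.
\end{assumption}

Assumption~\ref{as1} admits scaled inverse chi-squared, gamma and log-normal priors, together with the NPMLE over any class containing $G$. The conditions for \eqref{old} imply both assumptions. The following theorem is proved in Section~\ref{pf1}.

\begin{theorem}\label{thm1}
Assume model \eqref{model}, Assumption~\ref{as1} and the absence of ties. Let $q=2$ if Assumption~\ref{as2} holds, and $q=2+2/\nu$ otherwise. Then, for all $m\ge1$, $n\ge3$, $b\in[m]$ and $\kappa\in(0,1]$,
\begin{align}
\FDR(\bd_b)&\le\alpha+\frac bm\left\{C\Bigl(\frac{m\varepsilon_n}{b}\Bigr)^{q}-c\right\},\label{main1}\\
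\FDR(\bd_b)&\le\alpha+C\kappa^{-1/q'}\varepsilon_n+\PP(0<R<\kappa m).\label{main2}
\end{align}
The constants depend only on $\alpha,\nu,\gamma,M_\gamma$ and, when $q=2$, on $U/L$.
\end{theorem}

For either value of $q$, \eqref{main1} gives $\FDR(\bd_b)\le\alpha$ whenever $b\ge Cm\varepsilon_n$. The original algorithm therefore controls the FDR in finite samples when $m\le c/\varepsilon_n$. Under Assumption~\ref{as2}, the excess is at most $Cm(\log n)^5/(bn)$ for every $m$.

\begin{remark}[Cost of the Offset]
Suppose that $\bd_1$, run at level $\alpha-\zeta$, makes at least $(b-1)/\zeta$ rejections. Its threshold then satisfies the inequality in \eqref{rule}, so $\bd_b$ at level $\alpha$ makes all of these rejections. With $\kappa m$ discoveries, the offset $\lceil Cm\varepsilon_n\rceil$ thus costs no more than lowering the level by $C\varepsilon_n/\kappa$.
\end{remark}

\subsection{Lower Bounds}
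The next two results are proved in Sections~\ref{pf2} and~\ref{pfprop}.

\begin{theorem}\label{thm2}
There are constants $c,C>0$, depending only on $\alpha$ and $\nu$, with the following property. Let $L>0$, $b\in[m]$ and $\kappa\in[1/n,1]$, and let $\hat G$ be any estimator computed from the training variances. Then there exist a model \eqref{model}, with $G$ supported on $\{L,3L\}$, and a score without ties such that
\begin{equation}\label{low1}
\FDR(\bd_b)\ge\alpha+\frac{c}{\sqrt{\kappa n}}-\frac{Cb}{\kappa m},\qquad \PP(R<c\kappa m)\le\frac{Cb}{\kappa m}.
\end{equation}
If $m\ge Cb\sqrt n$, then $\kappa$ can be chosen so that
\begin{equation}\label{low2}
\FDR(\bd_b)\ge\alpha+c\min\Bigl\{1,\frac m{bn}\Bigr\}.
\end{equation}
\end{theorem}

Under Assumption~\ref{as2} with $U\ge3L$, the bound \eqref{low2} matches \eqref{main1} up to logarithmic factors, and \eqref{low1} matches \eqref{main2} in the same sense for large $m$. Taking $b=1$ shows that \eqref{old} cannot hold uniformly over the models and scores it covers once $m\gg n^{3/4}(\log n)^{5/4}$.

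The model in Theorem~\ref{thm2} varies with $m$ and $n$, and the score is adversarial. Uniformity in $m$ fails even without these features.

\begin{proposition}\label{prop}
Let $G=\delta_1$, $\pi=0$ and $\hat u(x,s^2)=e^{-|x|}$. There is an $L\in(0,1)$, depending only on $\nu$, such that COIN with the NPMLE over $[L,1]$ satisfies
\[
\liminf_{n\to\infty}\ \liminf_{m\to\infty}\ \FDR(\bd_1)\ge1/5\qquad\text{for every }\alpha\in(0,1).
\]
\end{proposition}

\section{Data Splitting Methods}\label{sec4}
When only the $m$ test units are observed, the feature-splitting method of \citet{SL} lets them train one another. Divide the units, independently of the data, into $K\ge2$ folds of size $m/K$. Run Steps 1--4 on fold $k$ at a fixed level $\alpha^{(k)}\in(0,1)$, with the other folds as training data. For $i$ in fold $k$, put
\[
E_i=\frac mK\cdot\frac{\xi_i\,\I(s_i\le\tau^{(k)})}{b+\tilde R^{(k)}(\tau^{(k)})}.
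\]
For $b=1$ these are the statistics of \citet{SL}, which have the form introduced by \citet{RB}. Finally, apply the $e$BH procedure \citep{WR} at level $\alpha$, either to $(E_i)$ or to $(E_i/U_0)$ with an independent uniform variable $U_0$ \citep{XR}. This procedure rejects the $R$ largest inputs, where $R$ is maximal such that all of them are at least $m/(\alpha R)$. The following theorem is proved in Section~\ref{pf3}.

\begin{theorem}\label{thm3}
Suppose that the conditions of Theorem~\ref{thm1} hold in each fold and that $2\le b\le m/K$. Then both versions of the feature-splitting method satisfy
\[
\FDR\le\alpha+\frac bm\left\{C\Bigl(\frac{m\varepsilon_m}{b}\Bigr)^q-c\right\},
\]
where the constants may also depend on $K$ and the levels $\alpha^{(k)}$.
\end{theorem}

Hence $b\ge C\sqrt{m(\log m)^5}$ gives finite-sample control without external data. Under Assumption~\ref{as2}, any $b\gg(\log m)^5$ gives $\FDR\le\alpha+o(1)$, uniformly over models and scores.

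\begin{remark}[Sample Splitting]
If the replicates of each unit are split instead, the two halves share $(\mu_i,\sigma_i^2)$. They are then dependent under \eqref{model}, and our theorems make no claim about that variant.
\end{remark}

\section{Discussion}\label{sec5}
We have shown that the worst-case price of estimating the variance prior in COIN is governed by $m/(bn)$, and that it vanishes when $m$ is below $b\sqrt n$, up to logarithms.

Three questions remain. The upper and lower bounds differ by logarithmic factors. Without Assumption~\ref{as2}, the threshold for finite-sample control is still sharp up to logarithms, but we do not know whether the exponent $2+2/\nu$ is needed beyond it. Finally, we have not tracked the constants, so the results give the order of a safe offset and not a numerical recommendation.

\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC} Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43:2055--2085.
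\bibitem[Barber et al.(2020)]{BCS} Barber, R. F., Cand\`es, E. J., and Samworth, R. J. (2020). Robust inference with knockoffs. \emph{Ann. Statist.}, 48:1409--1431.
\bibitem[Benjamini and Hochberg(1995)]{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300.
\bibitem[Chen and Wu(2026)]{CW} Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\bibitem[Fan et al.(2025)]{FGLX} Fan, Y., Gao, L., Lv, J., and Xu, X. (2025). Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969.
\bibitem[Ghosal and van der Vaart(2001)]{GV} Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29:1233--1263.
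\bibitem[Ignatiadis and Roquain(2026)]{IR} Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.
\bibitem[Ignatiadis and Sen(2025)]{IS} Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. \emph{Ann. Statist.}, 53:1--36.
\bibitem[Mary and Roquain(2022)]{MR} Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. \emph{Electron. J. Stat.}, 16:4926--4981.
\bibitem[Ren and Barber(2024)]{RB} Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B}, 86:122--154.
\bibitem[Seo and Lim(2026)]{SL} Seo, K. and Lim, J. (2026). Conformalized method for empirical Bayes normal mean inference problem with heteroscedastic variance. arXiv:2604.01629.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
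\bibitem[Wang and Ramdas(2022)]{WR} Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B}, 84:822--852.
\bibitem[Xu and Ramdas(2023)]{XR} Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.
\bibitem[Zhang(2009)]{ZhangC} Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statist. Sinica}, 19:1297--1318.
\bibitem[Zhang(2026)]{ZhangX} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Proofs for Section \ref{sec3}}

\subsection{Auxiliary Lemmas for the Proof of Theorem~\ref{thm1}}
Lemmas~\ref{rate} and~\ref{transfer} bound the error in the estimated null. Lemmas~\ref{order}--\ref{filter} concern the threshold and do not use normality. The first lemma follows the entropy method of \citet{GV} and \citet{ZhangC}, which \citet{IS} applied to compactly supported $G$.

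\begin{lemma}\label{rate}
Under Assumption~\ref{as1}, $\E[H(G,\hat G)^4]\le C\{(\log n)^3/n\}^2$.
\end{lemma}

\begin{proof}
Hellinger distances and likelihood ratios are unchanged if we pass to $Y_i=\log(\nu S_{i,2}^2/2)$. Its density $p_G$ is a location mixture of the kernel $\exp(ay-e^y)/\Gamma(a)$. With $\gamma'=\gamma\wedge\frac14$ we have $\E e^{\gamma'|Y_i|}\le C$. So, for $T=(3/\gamma')\log n$, all $Y_i$ lie in $[-T,T]$ except with probability $Cn^{-2}$.

The kernel is entire and bounded on the strip $|\operatorname{Im}y|\le1$. By Cauchy's estimate, all Taylor coefficients of every mixture at every real point are bounded by $C$. Cover $[-T,T]$ by $O(\log n)$ intervals of length one. On each, truncate the Taylor series about the midpoint at degree $O(\log n)$ and round the coefficients to multiples of $n^{-3}/8$. This partitions the mixtures into at most $\exp\{C(\log n)^3\}$ cells, each of diameter at most $n^{-3}$ in the supremum norm on $[-T,T]$.

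Fix $r>0$. From each cell containing a density at Hellinger distance at least $r$ from $p_G$, choose one such density $p_j$. Put $\bar p_j=(p_j+n^{-3})\I_{[-T,T]}$. Then
\[
\E\sqrt{\bar p_j(Y_1)/p_G(Y_1)}\le1-r^2/2+\sqrt{2Tn^{-3}}\le\exp(-r^2/2+C/n).
\]
If $H(G,\hat G)\ge r$ and all $Y_i\in[-T,T]$, then $\prod_i(\bar p_j/p_G)(Y_i)\ge\exp\{-(\log n)^3\}$ for some $j$. Markov's inequality for the square root of this product and a union bound give
\[
\PP\{H(G,\hat G)\ge r\}\le Cn^{-2}+\exp\{C(\log n)^3-nr^2/2\}.
\]
Take $r^2$ to be a large multiple of $(\log n)^3/n$ and use $H^2\le2$.
\end{proof}

\begin{lemma}\label{transfer}
Let $G$ and $G'$ be any distributions on $(0,\infty)$ and let $q=2+2/\nu$. For every integer $k\ge1$ and every measurable $\varphi(x,s^2)$ with values in $[0,1]$,
\[
\bigl|(P_G\varphi)^{1/q'}-(P_{G'}\varphi)^{1/q'}\bigr|\le Ck\{H(G,G')+3^{-k}\},
\]
where $C$ depends only on $\nu$. If $G$ and $G'$ are supported on $[L,U]$, the same holds with $q=2$ and $C$ depending on $\nu$ and $U/L$.
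\end{lemma}

\begin{proof}
Let $t_0=0$ in the first case and $t_0=L$ in the second. Write $\lambda=\sigma^{-2}$ and $\zeta=H(G,G')+3^{-k}$. Put
\[
g_\beta(t)=\frac{t^{\beta-1}}{\Gamma(\beta)}\int\lambda^\beta e^{-\lambda t}\,dG,
\]
and define $g'_\beta$ in the same way from $G'$. Under $P_G$, the variable $\nu S^2/2$ has density $g_a$, and $(X^2+\nu S^2)/2$ has density $g_{a+1/2}$. We first prove that
\begin{equation}\label{weighted}
\int_0^\infty\frac{(g_{a+1/2}-g'_{a+1/2})^2}{\rho}\,dt\le Ck^2\zeta^2,\qquad \rho(t)=\Bigl(\frac t{t+t_0}\Bigr)^{1/2}(g_a+g_a')(t).
\end{equation}

\textit{Step 1: A family of contractions.} Let $\Sigma(t)=\int\lambda^ae^{-\lambda t}\,d(G+G')$, and consider the Hilbert norm
\[
\|v\|^2=\int_0^\infty v(t)^2\,\frac{t^{a-1/2}(t+t_0)^{-1/2}}{\Sigma(t)}\,dt\ \le\ \int_0^\infty v(t)^2\,\frac{t^{a-1}}{\Sigma(t)}\,dt .
\]
For $w\ge0$ let $(T_wv)(t)=v(t')$, where $t'=t+w(t+t_0)$. Since $a\ge1/2$ and $\Sigma$ is decreasing, $t^{a-1/2}/\Sigma(t)$ is increasing. Also $t'+t_0=(1+w)(t+t_0)$ and $dt'=(1+w)\,dt$. Changing variables therefore gives $\|T_wv\|\le\|v\|$.

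\textit{Step 2: One derivative.} Put $z=\lambda(t+t_0)$, so that $z\le1+\lambda t$, and define
\[
F_w(t)=\int e^{-wz}\lambda^ae^{-\lambda t}\,d(G-G'),\qquad v_j(t)=\int\frac{(-z)^j}{j!}\lambda^ae^{-\lambda t}\,d(G-G').
\]
Then $F_w=T_wF_0$, and hence
\[
\|F_w\|^2\le\|F_0\|^2\le\Gamma(a)\int\frac{(g_a-g_a')^2}{g_a+g_a'}\le2\Gamma(a)H(G,G')^2 .
\]
By the Cauchy--Schwarz inequality and $z^j/j!\le3^je^{z/3}$,
\[
\|v_j\|^2\le9^je^{2/3}\iint t^{a-1}\lambda^ae^{-\lambda t/3}\,dt\,d(G+G')\le C9^j .
\]
For $w\in[0,1/9]$ we have $F_w=\sum_jw^jv_j$, so $\|\sum_{j\le k}w^jv_j\|\le C\zeta$. The Markov brothers' inequality states that $|Q'(0)|\le2k^2\ell^{-1}\sup_{[0,\ell]}|Q|$ for real polynomials $Q$ of degree at most $k$. Applied to $Q(w)=\sum_{j\le k}w^j\langle v_j,v_1\rangle$, it gives $\|v_1\|\le Ck^2\zeta$. Since $\partial_wF_w=T_wv_1/(1+w)$, we conclude that
\[
\|F_0-F_w\|\le C\zeta\min(1,k^2w)\qquad\text{for all }w\ge0 .
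\]

\textit{Step 3: Half a derivative.} The identity $\sqrt z=\{2\Gamma(1/2)\}^{-1}\int_0^\infty(1-e^{-wz})w^{-3/2}\,dw$ and Minkowski's integral inequality give
\[
\Bigl\|\int\sqrt z\,\lambda^ae^{-\lambda t}\,d(G-G')\Bigr\|\le C\zeta\int_0^\infty\min(1,k^2w)w^{-3/2}\,dw\le Ck\zeta .
\]
The function inside the norm equals $\Gamma(a+\frac12)(t+t_0)^{1/2}t^{1/2-a}(g_{a+1/2}-g'_{a+1/2})(t)$. Substituting it into the definition of the norm proves \eqref{weighted}.

\textit{Step 4: Test functions.} When $\mu=0$, the statistic $(X^2+\nu S^2)/2$ is sufficient for $\sigma^2$. So there is one function $\psi$ with values in $[0,1]$ such that $x:=P_G\varphi=\int\psi g_{a+1/2}$ and $y:=P_{G'}\varphi=\int\psi g'_{a+1/2}$. By \eqref{weighted},
\[
|x-y|\le Ck\zeta\Bigl(\int\psi\rho\Bigr)^{1/2}.
\]
We claim that $\int\psi\rho\le C(x+y)^{2/q}$. For a fixed rate $\lambda$, the gamma density of shape $a$ equals a constant times $(\lambda t)^{-1/2}$ times that of shape $a+1/2$. In the second case this gives $\rho\le C(U/L)^{1/2}(g_{a+1/2}+g'_{a+1/2})$, which proves the claim. In the first case, splitting at $\lambda t=\omega$ gives
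\[
\int\psi\rho\le C\{\omega^a+\omega^{-1/2}(x+y)\}\qquad\text{for every }\omega>0 .
\]
Optimizing over $\omega$ proves the claim, because $a/(a+1/2)=2/q$. Finally, if $x>y$, then $x^{1/q'}-y^{1/q'}\le(x-y)x^{-1/q}\le Ck\zeta$. The case $y>x$ is symmetric.
\end{proof}

In the next two lemmas, $U_{(1)}<\dots<U_{(M)}$ are the order statistics of $M$ independent uniform variables, $U_{(M+1)}=1$, and $Q_j=(M+1)U_{(j)}/j$. We shall use the following fact. If $Y>0$ and $\E Y\le1$, then Markov's inequality for the nonnegative variable $Y-1-\log Y$ gives
\begin{equation}\label{small}
\PP(Y\le\omega)\le\frac{\E[-\log Y]}{\log(1/\omega)-1},\qquad 0<\omega<1/e .
\end{equation}

\begin{lemma}\label{order}
Let $J\in[M+1]$ be such that, for each $j$, the event $\{J\ge j\}$ is determined by $U_{(j)},\dots,U_{(M+1)}$. Then $\E Q_J=1$ and $\E[-\log Q_J]\le\E[1/J]$.
\end{lemma}

\begin{proof}
The ratios $U_{(j)}/U_{(j+1)}$ are independent $\mathrm{Beta}(j,1)$ variables. Hence $Q_j/Q_{j+1}$ has mean one, and its logarithm has mean $\log(1+1/j)-1/j\ge1/(j+1)-1/j$. As $j$ decreases from $M+1$, the process $Q_j$ is thus a martingale started at $1$, and $\log Q_j+1/j$ is a submartingale with a positive starting value. Apply optional stopping.
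\end{proof}

The next lemma shows that a step-up procedure cannot stop almost exclusively at indices whose critical value equals the following one.

\begin{lemma}\label{stepup}
Let $c_1,\dots,c_M\in[0,1]$ and $\hat k=\max\{k\in[M]:U_{(k)}\le c_k\}$, with $\hat k=0$ if there is no such $k$. Let $\mathcal K\subset[M-1]$ satisfy $c_{k+1}=c_k$ for all $k\in\mathcal K$. Then, for a universal constant $C$,
\[
\E\Bigl[\frac{\I(\hat k\in\mathcal K)}{\hat k+1}\Bigr]\le\frac14\,\E\Bigl[\frac1{\hat k+1}\Bigr]+C\,\E\Bigl[\frac{\I(\hat k-1\in\mathcal K)}{\hat k+1}\Bigr].
\]
\end{lemma}

\begin{proof}
Call $\E[\I(A)/(\hat k+1)]$ the weight of an event $A$, and let $W=\E[1/(\hat k+1)]\ge1/(M+1)$. We discard three subsets of $\{\hat k\ge1\}$, defined through a small $\omega>0$ and a large $\ell_0$.

(a) The first is the event $Q_{\hat k}\le\omega$. By \eqref{small} and Lemma~\ref{order} with $J=\hat k\vee1$, its weight is at most $2W/\{\log(1/\omega)-1\}$.

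(b) The second is the event $(M+1)(1-U_{(\hat k)})/(M+1-\hat k)>1/\omega$. For $\omega<1/2$ it forces $\hat k>(M+1)/2$. Its probability is at most $\omega$, by Doob's inequality for the martingale of Lemma~\ref{order} built from the reflected sample. So its weight is at most $2\omega W$.

(c) Put $A_{k,\ell}=(U_{(k+\ell)}-U_{(k)})/\ell$. For $k\ge1$ and $k+2\ell\le M+1$, let
\[
\mathcal B_{k,\ell}=\{A_{k,\ell}>(1+\ell^{-1/4})A_{k,2\ell}\}.
\]
The ratio $A_{k,\ell}/(2A_{k,2\ell})$ is distributed as the median of $2\ell-1$ uniform variables, and it is independent of $U_{(k)},U_{(k+2\ell)},\dots,U_{(M+1)}$. By Hoeffding's inequality, $\PP(\mathcal B_{k,\ell})\le e^{-\sqrt\ell/2}$. The event $\{U_{(k)}\le c_k,\ \hat k<k+2\ell\}$ is independent of $\mathcal B_{k,\ell}$, contains $\{\hat k=k\}$, and implies $\hat k\ge k$. Therefore
\[
\sum_k\frac{\PP(\hat k=k,\ \mathcal B_{k,\ell})}{k+1}\le e^{-\sqrt\ell/2}\sum_k\frac{\PP(k\le\hat k<k+2\ell)}{k+1}\le4\ell^2e^{-\sqrt\ell/2}\,W .
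\]
The last step holds because at most $2\ell$ indices $k$ contribute for each value of $\hat k$, and each has $\hat k+1\le2\ell(k+1)$. The third discarded event is the union of $\mathcal B_{\hat k,\ell}$ over the powers of two $\ell\ge\ell_0$ with $\hat k+2\ell\le M+1$.

Fix universal $\omega$ and $\ell_0$ so that the three weights sum to at most $W/4$. Suppose that none of the three events occurs and that $\hat k=k\in[M-1]$. Let $\ell^*$ be the largest power of two not exceeding $M+1-k$. We always have $A_{k,\ell}\le2A_{k,2\ell}$, and $\prod_{j\ge0}(1+2^{-j/4})<\infty$. Using (c), (b) and (a) in turn,
\[
A_{k,2}\le CA_{k,\ell^*}\le\frac{2C(1-U_{(k)})}{M+1-k}\le\frac{2C}{\omega(M+1)}\le\frac{2C\,U_{(k)}}{\omega^2k}.
\]
Thus $U_{(k+2)}\le c_k(1+C_0/k)$ for a universal $C_0$.

Now fix $k\in\mathcal K$ with $c_k>0$. Condition on $U_{(k+2)},\dots,U_{(M+1)}$, on the event that $\hat k\le k+1$ and $U_{(k+2)}\le c_k(1+C_0/k)$. Put $x=\min(1,c_k/U_{(k+2)})$. Since $c_{k+1}=c_k$, the conditional probabilities of $\hat k=k$ and $\hat k=k+1$ are $(k+1)x^k(1-x)$ and $x^{k+1}$. Their ratio is at most $2C_0$. Hence the part of $\{\hat k=k\}$ that was not discarded has probability at most $2C_0\PP(\hat k=k+1)$. Divide by $k+1$, use $k+2\le2(k+1)$, and sum over $k\in\mathcal K$.
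\end{proof}

For the remaining two lemmas, let $(\theta_i,\xi_i,s_i)$, $i\in[m]$, be any i.i.d.\ triples in $\{0,1\}^2\times\mathbb R$ such that $s_i$ has a continuous distribution. Let $\bd_b$ be the rule \eqref{rule}, and define
\[
F_+(t)=\PP(\theta_1=0,\ \xi_1=1,\ s_1<t),\qquad F_-(t)=\PP(\xi_1=0,\ s_1<t).
\]
Let $R^\circ$ and $\tilde R^\circ$ be the counts $R$ and $\tilde R$ computed from units $2,\dots,m$, and put
\[
\tau^\circ=\sup\{t\in\mathbb R:\ b+\tilde R^\circ(t)\le\alpha(1+R^\circ(t))\}.
\]
Among units $2,\dots,m$, let $N_+$ and $N_-$ count the positive and negative ones with $s_i<\tau^\circ$. Let $z_1<\dots<z_D$ be the values $s_i$ of all the negative ones, and set $z_0=-\infty$ and $z_{D+1}=\infty$. Once the inequality defining $\tau^\circ$ holds, it persists until the next $z_j$. So either $\tau^\circ=-\infty$ and $N_+=N_-=0$, or
\begin{equation}\label{loo}
\tau^\circ=z_{N_-+1},\qquad b+N_-\le\alpha(N_++1),\qquad N_+\ge1 .
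\end{equation}
Unit $1$ is rejected if and only if $\xi_1=1$ and $s_1<\tau^\circ$. In that case $R=N_++1$ and $\tilde R(\tau)=N_-$. Since unit $1$ is independent of the others,
\begin{equation}\label{fdrloo}
\FDR(\bd_b)=\E\Bigl[\frac{mF_+(\tau^\circ)}{N_++1}\Bigr].
\end{equation}
Define
\[
B=\E\Bigl[\frac{mF_-(\tau^\circ)}{N_++1}\Bigr],\qquad B'=\E\Bigl[\frac{mF_-(\tau^\circ)}{N_-+b}\Bigr],\qquad r=\E\Bigl[\frac1{N_-+b}\Bigr].
\]
Then $1/(2m)\le r\le1/b$, and $B\le\alpha B'$ by \eqref{loo}.

\begin{lemma}\label{slack}
There is a $c>0$, depending only on $\alpha$, such that $B\le\alpha-cbr$. If $b\ge2$, then also $B'\le1-cbr$.
\end{lemma}

\begin{proof}
Let $p=\PP(\xi_1=0)$. If $mp\le1/2$, then $B'\le1/2$, and both claims follow from $br\le1$. Assume from now on that $mp>1/2$.

\textit{Step 1: The negative units.} Put $J=N_-+1$ and $Y=mF_-(z_J)/J$. Condition on all the signs and on the values $s_i$ of the positive units. The variables $F_-(z_j)/p$, $j\in[D]$, are then uniform order statistics. Moreover, $J$ is the largest $j\le D+1$ with $b+j-1\le\alpha(1+R^\circ(z_j))$, or is $1$ if there is none. Lemma~\ref{order} therefore applies with $M=D$, and $Y=Q_J\,mp/(D+1)$. Since $D\sim\mathrm{Bin}(m-1,p)$, the lemma and Jensen's inequality give
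\[
\E Y=\E\Bigl[\frac{mp}{D+1}\Bigr]=1-(1-p)^m\le1,\qquad
\E[-\log Y]\le\E[1/J]+\log\frac{\E D+1}{mp}\le\E[1/J]+\frac1{mp}.
\]
Also $br\ge\E[1/J]\ge\E[1/(D+1)]\ge(1-e^{-1/2})/(mp)\ge1/(3mp)$. Hence $\E[-\log Y]\le4br$. By \eqref{small}, every random variable $Z\in[0,1]$ satisfies
\[
\E[YZ]\ge\omega\Bigl\{\E Z-\frac{4br}{\log(1/\omega)-1}\Bigr\}.
\]
Taking $\omega$ small, we find that for every $c_1>0$ there is a $c_2>0$ such that
\begin{equation}\label{YZ}
\E Z\ge c_1br\quad\Longrightarrow\quad\E[YZ]\ge c_2br .
\end{equation}

\textit{Step 2: The case $b\ge2$.} Take $Z=(b-1)/(N_-+b)$. Then $\E Z\ge br/2$, so $B'\le\E[Y(1-Z)]\le1-cbr$. The bound on $B$ follows from $B\le\alpha B'$.

\textit{Step 3: Reduction for $b=1$.} Take
\[
Z=\alpha-\I(N_+\ge1)\frac{N_-+1}{N_++1}\in[0,\alpha].
\]
Then $B=\E[Y(\alpha-Z)]\le\alpha-\E[YZ]$. Either $N_-+1\ge\alpha(N_++1)/2$ or $Z\ge\alpha/2$. Consequently $r\le(2/\alpha)(W+\E Z)$, where $W=\E[1/(N_++1)]\ge1/m$. By \eqref{YZ}, it remains to prove that
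\begin{equation}\label{goal}
W\le C\,\E Z .
\end{equation}
Let $m_0$ be a large constant depending on $\alpha$. If $m\le m_0$, then units $2,\dots,m$ are all negative with probability at least $(2m_0)^{-m_0}$. On that event $Z=\alpha$, so \eqref{goal} holds.

\textit{Step 4: The overshoot for $b=1$ and $m>m_0$.} Let $d$ be the least integer with $1+d>\alpha(m-d)$. Then $d=\alpha m/(1+\alpha)+O(1)$ and $m-d\ge m/3$.

If $D\le d-1$, then $\tau^\circ=\infty$, $N_-=D$ and $N_++1=m-D$. If $D\le d-2$, then in addition $\alpha(m-D)-(D+1)\ge1$, that is, $Z\ge1/(N_++1)$.

If $D\ge d$, condition on $z_1,\dots,z_d$ and on which units attain these values. The other $M=m-1-d$ units are i.i.d., and those among them with $s_i<z_d$ are positive. Let $F$ be the continuous conditional distribution function of their values $s_i$. Put
\[
j(k)=\lfloor\alpha(k+1)\rfloor,\qquad c_k=F(z_{j(k)}),\qquad k\in[M].
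\]
The $c_k$ are fixed by the conditioning, because $j(M)\le d$. Let $\hat k$ be as in Lemma~\ref{stepup} for the uniform variables $F(s_i)$. We claim that $N_+=\hat k$ almost surely. If $U_{(k)}\le c_k$, then the $k$th smallest of the $M$ values, say $t$, lies below $z_{j(k)}$. So $R^\circ(t)=k$ and $1+\tilde R^\circ(t)\le j(k)\le\alpha(k+1)$, which gives $N_+\ge k$. Conversely, if $N_+\ge1$, then \eqref{loo} gives $\tau^\circ\le z_{j(N_+)}$, and hence $U_{(N_+)}\le c_{N_+}$.

Write $\mathrm{frac}(x)=x-\lfloor x\rfloor$ and $\alpha_*=\alpha\wedge(1-\alpha)$. Since $N_-$ is an integer, \eqref{loo} implies
\[
Z\ge\frac{\mathrm{frac}(\alpha(N_++1))}{N_++1},
\]
and this also holds when $N_+=0$. Let $\mathcal K=\{k\in[M-1]:\mathrm{frac}(\alpha(k+1))<\alpha_*\}$. For $k\in\mathcal K$ we have $j(k+1)=j(k)$ and $\mathrm{frac}(\alpha(k+2))\ge\alpha_*$. So Lemma~\ref{stepup} applies to $\mathcal K$. Furthermore, $1/(\hat k+1)\le Z/\alpha_*$ both when $\hat k-1\in\mathcal K$ and when $\hat k\notin\mathcal K\cup\{M\}$. The remaining case $\hat k=M$ forces $D=d$ and $N_++1=m-d$.

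Adding up all the cases,
\[
W\le\frac W4+C\,\E Z+\frac3m\,\PP(D\in\{d-1,d\}).
\]
Both $d$ and $m-d$ are of order $m$, so Stirling's formula bounds the last probability by $C/\sqrt m$, uniformly in $p$. For large $m_0$ the last term is at most $1/(4m)\le W/4$. This proves \eqref{goal}.
\end{proof}

\begin{lemma}\label{filter}
Suppose that, for some $q\ge2$ and $\eta\ge0$,
\begin{equation}\label{asym}
F_+(t)^{1/q'}\le F_-(t)^{1/q'}+\eta\qquad\text{for all }t .
\end{equation}
Then, with constants depending only on $\alpha$ and $q$,
\[
\FDR(\bd_b)\le\alpha+\frac bm\Bigl\{C\Bigl(\frac{m\eta}b\Bigr)^q-c\Bigr\},\qquad
\E[\FDP\cdot\I(R\ge\kappa m)]\le\alpha+2\eta\kappa^{-1/q'}.
\]
\end{lemma}

\begin{proof}
The measure $m\,\I(N_+\ge1)(N_++1)^{-1}\,d\PP$ has mass at most $mr$, by \eqref{loo}. Minkowski's inequality in $L_{q'}$ of this measure, together with \eqref{fdrloo} and \eqref{asym}, gives
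\[
\FDR^{1/q'}\le B^{1/q'}+\eta(mr)^{1/q'}.
\]
By convexity, for all $x,y\ge0$,
\begin{equation}\label{convex}
x-y\le q'x^{1/q}(x^{1/q'}-y^{1/q'}).
\end{equation}
Since $\FDR\le1$ and $q'\le2$, Lemma~\ref{slack} and Young's inequality yield
\begin{equation}\label{young}
\FDR-\alpha\le-cbr+2\eta(m/b)^{1/q'}(br)^{1/q'}\le-\frac c2\,br+C\eta^q(m/b)^{q-1}.
\end{equation}
The first claim follows from $r\ge1/(2m)$. For the second, restrict the measure to $\{N_++1\ge\kappa m\}$, where its mass is at most $1/\kappa$. Then apply Minkowski's inequality, \eqref{convex} and $B\le\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{pf1}
\begin{proof}
Condition on $\D_2$. The triples $(\theta_i,\xi_i,s_i)$ are then i.i.d. Given $S_{i,1}^2$, the variables $X_{i,1}$ and $\tilde X_i$ are independent and have positive densities. An atom of $u_i$ or $\tilde u_i$ would therefore produce ties with positive probability. So $s_i$ has a continuous distribution.

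For fixed $t$, define
\begin{align*}
\varphi_+(x,s^2)&=\int\I\{\hat u(x,s^2)<\hat u(\tilde x,s^2)\wedge t\}\,h_{\hat G}(\tilde x\mid s^2)\,d\tilde x,\\
\varphi_-(x,s^2)&=\int\I\{\hat u(\tilde x,s^2)<\hat u(x,s^2)\wedge t\}\,h_{\hat G}(\tilde x\mid s^2)\,d\tilde x .
\end{align*}
Then $F_+(t)=(1-\pi)P_G\varphi_+$ and $F_-(t)\ge(1-\pi)P_G\varphi_-$. Under $P_{\hat G}$ the observation and its calibration variable are exchangeable given $S^2$, so $P_{\hat G}\varphi_+=P_{\hat G}\varphi_-$. Apply Lemma~\ref{transfer} to $\varphi_+$ and to $\varphi_-$, with $G'=\hat G$ and $k=\lceil\log n\rceil$. This shows that \eqref{asym} holds with
\[
\eta=C\log n\,\{H(G,\hat G)+n^{-1}\}.
\]
By Lemma~\ref{rate}, $\E\eta^4\le C\varepsilon_n^4$. Since $q\le4$, averaging the two bounds of Lemma~\ref{filter} over $\D_2$ gives \eqref{main1} and \eqref{main2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}\label{pf2}
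We first treat a prescribed ordering of the units.

\begin{lemma}\label{walk}
Let $0\le\beta\le(1-\alpha)/8$. Suppose that, in increasing order of $s_i$, the first $M_1\ge b/\alpha$ units are non-null and positive, and all the others are null with independent signs. Suppose also that each of the first $M_0\ge8M_1/(1-\alpha)$ nulls is positive with probability at least $\rho=1/2+\beta$. Then $R\ge M_1$ and
\[
\E[\FDP]\ge\alpha(1+4\beta)-Cb/M_1,
\]
where $C$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
All non-nulls are rejected. Hence $\FDP=\chi(V/M_1)$, where $V$ is the number of rejected nulls and $\chi(x)=x/(1+x)$. Couple the first $M_0$ null signs so that they dominate the first $M_0$ terms of an infinite i.i.d.\ $\mathrm{Bernoulli}(\rho)$ sequence. Let $V_t$ be the number of ones among the first $t$ terms of that sequence, and let
\[
T=\min\{t:\ t-(1+\alpha)V_t>\alpha M_1-b\}.
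\]
The $T$th term is a zero. If $T\le M_0$, the inequality in \eqref{rule} holds after $T-1$ nulls, and so $V\ge V_{T-1}=V_T$.

The walk $t-(1+\alpha)V_t$ has drift $d=1-\rho(1+\alpha)\ge(1-\alpha)/4$ and increments at most one. Wald's identity gives $\E T\le M_1/d$. Since $M_0d\ge2M_1$, Chebyshev's inequality gives $\PP(T>M_0)\le C/M_1$. By Wald's identities, $\Delta=V_T-\rho T$ satisfies $\E\Delta=0$ and $\E\Delta^2\le M_1/d$. The definition of $T$ yields $dV_T\ge\rho\alpha M_1+\Delta-b$, that is,
\[
\frac{V_T}{M_1}\ge x_0+z,\qquad x_0=\frac{\rho\alpha}d,\qquad z=\frac{\Delta-b}{dM_1}.
\]
For every $x\ge\max(0,x_0+z)$,
\[
\chi(x)\ge\chi(x_0)+\chi'(x_0)z-z^2 .
\]
For $z\ge-x_0$ this follows from monotonicity and $|\chi''|\le2$ on $[0,\infty)$. It extends to $z<-x_0$ because the right side is increasing in $z\le0$. Now take expectations, and use $b\le M_1$ and $\chi(x_0)=\alpha\rho/(1-\rho)\ge\alpha(1+4\beta)$.
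\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By rescaling, take $L=1$. We may assume that $\kappa m/b$ exceeds a large constant, since otherwise \eqref{low1} is trivial for large $C$. Write $f_v(y)=(a/v)^ay^{a-1}e^{-ay/v}/\Gamma(a)$ for the density of $S^2$ given $\sigma^2=v$.

\textit{Step 1: Two priors that are hard to distinguish.} The function $y^{a-1}e^{-ay}$ decreases to zero on $[1,\infty)$, so there is a $y_0\ge1$ with $y_0^{a-1}e^{-ay_0}=\kappa e^{-a}$. For a small $c_0\le1$, put
\[
\epsilon=\frac{c_0}{\sqrt{\kappa n}},\qquad w_0=\tfrac14e^{-2ay_0/3},\qquad w_1=(1+\epsilon)w_0,\qquad G_j=(1-w_j)\delta_1+w_j\delta_3 .
\]
Since $f_{G_0}\ge\max(f_1/2,\,w_0f_3)$,
\[
\int\frac{(f_{G_1}-f_{G_0})^2}{f_{G_0}}\le\epsilon^2\Bigl\{2w_0^2+2w_0^2\int_0^{y_0}\frac{f_3^2}{f_1}+w_0\int_{y_0}^\infty f_3\Bigr\}\le C\epsilon^2\kappa .
\]
Here we used that the two integrals in braces are at most $Cy_0^{a-1}e^{ay_0/3}$ and $Cy_0^{a-1}e^{-ay_0/3}$. The chi-squared divergence dominates the Kullback--Leibler divergence. So, by Pinsker's inequality, for small $c_0$ the two laws of the $n$ training variances are within total variation distance $1/2$.

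\textit{Step 2: The calibration is biased under one of them.} Let $\varpi_j(y)$ and $\hat\varpi(y)$ be the masses that $h_{G_j}(\cdot\mid y)$ and $h_{\hat G}(\cdot\mid y)$ give to $[-1,1]$. For $y\in I=[y_0,y_0+1]$, the posterior odds of $\sigma^2=3$ given $S^2=y$ lie in $[c,C]$ under both priors. They are larger under $G_1$ by a factor of at least $1+\epsilon$. Therefore $\varpi_0-\varpi_1\ge4\beta$ on $I$, where $\beta=c\epsilon$ with $c\le(1-\alpha)/8$.

It follows that the sets $I_j=\{y\in I:|\varpi_j(y)-\hat\varpi(y)|\ge2\beta\}$, $j=0,1$, cover $I$. Let $\mathcal E_j$ be the event that $I_j$ has Lebesgue measure at least $1/2$. One of $\mathcal E_0$ and $\mathcal E_1$ always occurs. By Step~1, there is a $j$ such that $\mathcal E_j$ has probability at least $1/4$ under $G_j$. Fix this $j$ and take $G=G_j$. On $\mathcal E_j$ we have $\int_{I_j}f_G\ge c_1\kappa$ for a constant $c_1\in(0,1]$.

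\textit{Step 3: The alternative and the score.} Let $A_y=[-1,1]$ if $\varpi_j(y)\ge\hat\varpi(y)$, and let $A_y$ be the complement of $[-1,1]$ otherwise. Put $\psi(y)=1+\I(y\notin I_j)+y/(1+y)$. For $\Lambda>1$, take $\pi=c_1(1-\alpha)\kappa/64$, $f=N(2\Lambda,1)$ and
\[
\hat u(x,y)=\begin{cases}1/x,&x>\Lambda,\\ \psi(y)+\Lambda^{-1}\{\I(x\notin A_y)+\Phi(x)\},&x\le\Lambda,\end{cases}
\]
where $\Phi$ is the standard normal distribution function. This score is computed from $\D_2$. It is injective in $x$, so there are no ties.

The joint law of the sample variances, the null observations and the calibration variables does not depend on $\Lambda$. Hence, with probability tending to one as $\Lambda\to\infty$, the following hold:
\begin{itemize}
\item the non-nulls are positive and come first;
\item the nulls follow in increasing order of $\psi(S_{i,1}^2)$, so those with $S_{i,1}^2\in I_j$ come next;
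\item a null with $S_{i,1}^2=y$ is positive exactly when $\I(x\notin A_y)+\Phi(x)$ is smaller at $x=X_{i,1}$ than at $x=\tilde X_i$.
\end{itemize}
It suffices to prove \eqref{low1} for this limiting configuration, because a large finite $\Lambda$ changes the FDR and the law of $R$ by at most $b/(\kappa m)$.

Given $\D_2$ and all the pairs $(\theta_i,S_{i,1}^2)$, the limiting null signs are independent. The set $A_y$ and the densities $h_G(\cdot\mid y)$ and $h_{\hat G}(\cdot\mid y)$ are symmetric about zero. So the sign is fair when $X_{i,1}$ and $\tilde X_i$ lie both inside or both outside $A_y$. A null with $S_{i,1}^2=y$ is therefore positive with probability
\[
\tfrac12+\tfrac12|\varpi_j(y)-\hat\varpi(y)| .
\]
This is at least $1/2$ for all $y$, and at least $1/2+\beta$ for $y\in I_j$.

\textit{Step 4: Conclusion.} Let $M_1$ be the number of non-nulls. On $\mathcal E_j$ let $M_0$ be the number of nulls with $S_{i,1}^2\in I_j$, and off $\mathcal E_j$ let it be the number of all nulls. Given $\D_2$, the variable $M_0$ is binomial with mean at least $c_1\kappa m/2$. By Chebyshev's inequality, except with conditional probability $C/(\kappa m)$,
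\[
b/\alpha\le\pi m/2\le M_1\le2\pi m,\qquad M_0\ge c_1\kappa m/4\ge8M_1/(1-\alpha).
\]
Apply Lemma~\ref{walk} with bias $\beta$ on $\mathcal E_j$ and with bias $0$ off $\mathcal E_j$. This gives
\[
\FDR(\bd_b)\ge\alpha+4\alpha\beta\,\PP(\mathcal E_j)-\frac{Cb}{\kappa m},\qquad\PP(R<\pi m/2)\le\frac C{\kappa m},
\]
which proves \eqref{low1}.

For \eqref{low2}, let $C_1$ be large, assume $m\ge C_1b\sqrt n$, and take $\kappa=\max\{1/n,\ C_1^2b^2n/m^2\}\le1$. Then $(\kappa n)^{-1/2}=\min\{1,m/(C_1bn)\}$ and $b/(\kappa m)\le(\kappa n)^{-1/2}/C_1$. For large $C_1$, the term $Cb/(\kappa m)$ in \eqref{low1} is thus at most half of $c/\sqrt{\kappa n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{pfprop}
\begin{proof}
Let $y_i=S_{i,2}^2$, let $\hat v$ be the mean of the $y_i$, and put
\[
\Psi_n(w,v)=\frac1n\sum_{i\le n}w^a\exp\{-a(w-1)y_i/v\},\qquad \Psi(w)=\Psi_n(w,\hat v).
\]
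With $f_v$ as in Section~\ref{pf2}, we have $\Psi(\hat v/v)=n^{-1}\sum_if_v(y_i)/f_{\hat v}(y_i)$. Direct calculation gives
\[
\Psi(1)=1,\qquad\Psi'(1)=0,\qquad\Psi''(1)=\frac{a^2}n\sum_{i\le n}(y_i/\hat v-1)^2-a .
\]
By the delta method, $\sqrt n\,\Psi''(1)$ has a centered, nondegenerate normal limit. It is independent of $\hat v$, because the proportions of i.i.d.\ gamma variables are independent of their sum. Also $\PP(L<\hat v<1)\to1/2$ for every $L<1$.

On $(w,v)\in[0.9,1.1]^2$, the summands of $\Psi_n$ and their derivatives up to order four have a square-integrable envelope. A class that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, is Donsker \citep[Example 19.7]{vdV}. Hence $\partial_w^3(\Psi_n-\E\Psi_n)=O_P(n^{-1/2})$ uniformly on this square. Since $\E\Psi_n(w,1)=1$ for all $w$ and $\hat v-1=O_P(n^{-1/2})$, it follows that $\sup_{[0.9,1.1]}|\Psi'''|=O_P(n^{-1/2})$.

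Consequently, for a fixed $L$ close enough to one, the event
\[
\mathcal E=\{L<\hat v<1,\ \Psi''<0\text{ on }[L,1/L]\}
\]
satisfies $\liminf_n\PP(\mathcal E)\ge1/5$. On $\mathcal E$ we have $\Psi(\hat v/v)<1$ for all $v\in[L,1]$ other than $\hat v$. By Jensen's inequality, every $G'\ne\delta_{\hat v}$ on $[L,1]$ then satisfies
\[
\frac1n\sum_i\log\frac{f_{G'}(y_i)}{f_{\hat v}(y_i)}\le\log\int\Psi(\hat v/v)\,dG'(v)<0 .
\]
So $\hat G=\delta_{\hat v}$ on $\mathcal E$.

Given such training data, $X_{i,1}\sim N(0,1)$ and $\tilde X_i\sim N(0,\hat v)$ with $\hat v<1$. For large $x_0$,
\[
\PP(|\tilde X_i|>x_0)<\alpha\,\PP(|X_{i,1}|>x_0\ge|\tilde X_i|).
\]
By the law of large numbers, $1+\tilde R(t)\le\alpha R(t)$ at $t=e^{-x_0}$ with probability tending to one as $m\to\infty$. A rejection is then made, and $\FDP=1$ because $\pi=0$. Fatou's lemma completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec4}}\label{pf3}
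\begin{proof}[Proof of Theorem~\ref{thm3}]
For both versions of the final step,
\begin{equation}\label{ebh}
\E[\FDP\mid(E_i,\theta_i)_{i\le m}]\le\frac\alpha m\sum_i(1-\theta_i)E_i .
\end{equation}
Without randomization, this holds because a rejected unit has $1/R\le\alpha E_i/m$. With randomization, $R$ is nonincreasing in $U_0$. If $u^*$ is the supremum of the values of $U_0$ at which unit $i$ is rejected, then $R\ge mu^*/(\alpha E_i)$ for all $U_0<u^*$. Integrating $1/R$ over $U_0\in(0,u^*)$ gives at most $\alpha E_i/m$, and \eqref{ebh} follows.

Let $m'=m/K$. Let $A_k$ be the conditional expectation of $\sum_{i\in\text{fold }k}(1-\theta_i)E_i/m'$ given the data in the other folds, and put $\bar A_k=A_k\wedge(K/\alpha)$. By \eqref{ebh}, $\FDP\le1$ and Jensen's inequality,
\[
\FDR\le\frac\alpha K\sum_{k\le K}\E\bar A_k .
\]
Condition on the other folds, and use the notation of Lemma~\ref{slack} for fold $k$ at level $\alpha^{(k)}$. As in \eqref{fdrloo}, we have $A_k=\E[m'F_+(\tau^\circ)/(N_-+b)]$. By Section~\ref{pf1}, condition \eqref{asym} holds with some $\eta_k$. The training size lies between $m/2$ and $m$, so unconditionally $\E\eta_k^4\le C\varepsilon_m^4$.

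Minkowski's inequality for the measure $m'(N_-+b)^{-1}d\PP$ gives $\bar A_k^{1/q'}\le(B')^{1/q'}+\eta_k(m'r)^{1/q'}$. By \eqref{convex} and the second part of Lemma~\ref{slack},
\[
\bar A_k\le1-cbr+\frac{2K}\alpha\,\eta_k(m'r)^{1/q'}\le1+\frac bm\Bigl\{C\Bigl(\frac{m\eta_k}b\Bigr)^q-c\Bigr\}.
\]
The last step uses Young's inequality as in \eqref{young}, together with $r\ge1/(2m')$. Taking expectations and summing over $k$ proves the theorem.
\end{proof}

\end{document}
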